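# Stateless Clients Must Download the Model at Full Precision: The Downlink Bit Complexity of Federated Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Downlink compression methods send a client the change in the model since its last visit. A stateless client has no earlier copy, so in cross-device federated learning the server sends the model itself. It has been open whether another protocol could avoid this cost, since known bit lower bounds do not distinguish stateless from stateful clients. We settle the question for smooth, strongly convex problems in high dimension and at high accuracy. With $N$ stateless clients, dimension $d$ and condition number $\kappa$, reaching distance $\varepsilon$ from the minimizer takes

$$\Theta\left(\frac{N d\log^2(1/\varepsilon)}{\log(1+\sqrt{N/\kappa})}\right)$$

downlink bits. The lower bound covers arbitrary randomized protocols, with unlimited local computation and uploads that may be exponentially long. We also determine the value of client memory. If clients keep $m$ bits, the longest message must have $d\log_2(1/\varepsilon)-m$ bits, up to lower-order terms. A protocol that assumes no bound on client heterogeneity attains both bounds.

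## I. Introduction

In federated optimization, a server minimizes

$$f(x)=\frac1N\sum_{i=1}^N f_i(x),\qquad x\in\mathbb R^d, \tag{1}$$

where the loss $f_i$ is known only to client $i$. We consider losses with condition number $\kappa$ and seek a point within distance $\varepsilon$ of the minimizer. Logarithms are in base 2, and we write

$$Q=\frac{N}{\log(1+\sqrt{N/\kappa})}.$$

This quantity is of order $\sqrt{N\kappa}$ when $N\le\kappa$. The best incremental gradient methods contact clients $O(Q\log(1/\varepsilon))$ times. If each contact carries the model at full precision, which takes about $d\log(1/\varepsilon)$ bits, the total download is $O(Qd\log^2(1/\varepsilon))$.

Since Tsitsiklis and Luo [1], the standard remedy has been to transmit differences between iterates. These shrink as the method converges, which removes one factor of $\log(1/\varepsilon)$. The receiver, however, must remember the previous iterate. Cross-device clients are usually modeled as stateless [2], and this has been identified as the obstacle to downlink compression in that setting [3].

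The failure of one remedy does not rule out others. The server could send sketches, sub-models or dithered points. Clients could solve local problems and return long summaries of their losses. We show that, in the worst case, no such protocol improves on full-precision downloads by more than a constant factor.

Our contributions are the following.

- **Total download.** Stateless clients require $\Theta(Qd\log^2(1/\varepsilon))$ downlink bits. The lower bound makes no oracle or linear-span assumption.
- **The value of memory.** With $m$ bits of client state, put $b=\log(1/\varepsilon)-m/d$. The optimal length of the longest message is $db$, up to lower-order terms. The optimal total download is $\Theta(Qdb^2)$ unless the state holds almost a full-precision model.
- **Smoother losses.** No fixed number of downlink bits per parameter gives arbitrary accuracy, even if derivatives of any fixed order are Lipschitz.

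Section II reviews earlier work. Section III defines the model and our protocol. Section IV states and discusses the theorems, Section V concludes, and the Appendix contains the proofs.

## II. Related Work

Difference coding gives linear convergence with a bounded number of bits per round [1], [4], [5]. Bidirectional compression methods such as MCM [6] and EF21-P [7] likewise keep a model estimate at each client. Compressing the model itself needs no state [8], but the basic guarantee is convergence to a neighborhood of the solution [9]. Dorfman et al. [3] discuss this failure and work around it by having clients download an anchor before they participate. These results concern particular schemes.

Unconditional bit lower bounds appear in [1], [5], [10], [11]. The closest to our setting is that of Alistarh and Korhonen [5], which is $\Omega(Nd\log(1/\varepsilon))$ for small $\varepsilon$. Stateful clients attain it for constant $\kappa$, so it says nothing about the cost of statelessness. Table I compares the results.

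**Table I. Bit bounds for problem (1) at high accuracy.**

| Source | Client state | Bits counted | Bound |
|---|---|---|---|
| [5], any protocol | unlimited | both directions | $\Omega(Nd\log(1/\varepsilon))$ |
| [5], quantized gradient descent | model copy | both directions | $O(Nd\kappa\log\kappa\log(1/\varepsilon))$ |
| This paper, any protocol | none | downlink | $\Theta(Qd\log^2(1/\varepsilon))$ |
| This paper, any protocol | $m$ bits | downlink | $\Theta(Qdb^2)$, in the range of Corollary 3 |

Our lower bound splits a chain function between two clients, following Arjevani and Shamir [12]. It places many such pairs in orthogonal subspaces, following Woodworth and Srebro [13]. Hannah et al. [14] found the logarithmic denominator in $Q$ for gradient oracles. These works, like the compression bounds of [15], restrict the algorithm or the form of a reply. To allow arbitrary replies, we combine convex interpolation [16] with a pointer-chasing argument in the style of Nisan and Wigderson [17] and the standard information bound for indexing.

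Our protocol uses accelerated variance reduction in the form of Katyusha [18] and MiG [19]. Its uplink uses modular coding, an idea due to Körner and Marton [20] that has also been applied to distributed mean estimation [21].

## III. Model and Protocol

**Definition 1.** A *protocol with $m$ bits of client state* is a sequence of contacts. In each contact, the server chooses a client $i$ and sends it a binary string. The client returns a nonempty binary string and overwrites its $m$-bit state, which is initially zero. Both outputs are arbitrary functions of $i$, $f_i$, the message, the old state, the contact number and shared randomness. The server has unlimited memory and finally outputs a point $\hat x$.

The *download* is the total length of the server's messages, and the *upload* is the total length of the replies. Clients are *stateless* if $m=0$.

**Example 1.** With an unlimited upload, each client could send an arbitrarily accurate table of its loss, and no download would be needed. A lower bound must therefore limit the upload in some way.

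### A. Encoding a gradient query

Rogers [22] showed that every dimension has a lattice whose covering radius is at most three times its packing radius. Fix such a lattice $\Lambda$, with covering radius at most $1$ and minimum distance at least $2/3$. Comparing volumes shows that

$$\text{a ball of radius } R \text{ contains at most }(1+3R/\delta)^d\text{ points of }\delta\Lambda. \tag{2}$$

To *query* client $i$ at $y$, the server sends the point of $\delta\Lambda$ nearest to $y$. The client evaluates its gradient there and rounds the result to a point $\hat g_i(y)\in\delta\Lambda$. It returns only the residue of this point modulo $p\delta\Lambda$, which takes $\lceil d\log p\rceil$ bits.

To *decode* a sum or difference of replies, the server takes the shortest vector in the resulting residue class. This is correct whenever the true sum or difference has norm below $p\delta/3$.

**Remark 1.** Individual gradients can be arbitrarily large at the minimizer, and the server never recovers them. Only their sum, and differences at nearby points, need to be small. The uplink therefore needs neither control variates nor a heterogeneity bound.

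### B. The optimization method

Set

$$\xi=\sqrt{2\kappa/N},\quad \theta=\frac1{1+\xi},\quad \eta=\frac{\xi}{2\kappa},\quad S=\lceil16\xi\rceil,\quad \rho=\frac{4\xi}{S}\le\frac14 .$$

Let $V_j=\kappa\rho^j$, and let $J$ be the least integer with $12V_J\le\varepsilon^2$. Stage $j$ uses

$$R_j=\sqrt{12JV_j},\qquad \delta_j=\frac{\rho R_j}{288\kappa J},\qquad p=\lfloor18N\kappa R_j/\delta_j\rfloor+1 .$$

Clients that have memory use it to store a reference point. Let $j_0$ be the largest $j\in\{1,\dots,J-1\}$ with $(4+3/R_j)^d\le2^m$, or $0$ if there is none. Each message names the stage, and queries are encoded relative to the stored reference.

> **Algorithm 1.** Set $x_0=c_0=0$. For $j=0,\dots,J-1$:
>
> 1. If $1\le j\le j_0$, let $c_j$ be the point of $R_j\Lambda$ nearest to $x_j$. Send it to every client, encoded relative to $c_{j-1}$, as the new reference.
> 2. Let $K_j=\{x:\|x\|\le1,\ \|x-x_j\|\le R_j\}$ and $z=w_0=x_j$.
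> 3. For $s=1,\dots,S$, with $w=w_{s-1}$:
>    - Query every client at $w$ and decode $g=\sum_i\hat g_i(w)$.
>    - Repeat $N$ times. Set $y=\theta z+(1-\theta)w$ and draw $i$ uniformly. Query $i$ at $y$ and at $w$, and decode $\hat g_i(y)-\hat g_i(w)$. Set $v=\hat g_i(y)-\hat g_i(w)+g/N$ and $z\leftarrow\mathrm{Proj}_{K_j}(z-\eta v)$. Record $y^+=\theta z+(1-\theta)w$.
>    - Let $w_s$ be the average of the $N$ recorded points.
> 4. Let $x_{j+1}$ be the average of $w_1,\dots,w_S$.
>
> Output $x_J$.

## IV. Analysis

Throughout, $N\ge2$, $\kappa\ge4$ and $\varepsilon\le1/(N\kappa)$. We write

$$b=\max\{\log(1/\varepsilon)-m/d,\ 0\},\qquad \lambda=\log\big(N\kappa\log(1/\varepsilon)\big).$$

**Assumption 1.** Each $f_i$ is $1$-strongly convex and $\kappa$-smooth, and the minimizer $x^\star$ of $f$ satisfies $\|x^\star\|\le1$.

A protocol is *$\varepsilon$-accurate* if $\|\hat x-x^\star\|\le\varepsilon$ with probability at least $2/3$ on every such instance.

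### A. Upper bound

**Theorem 1.** Algorithm 1 is $\varepsilon$-accurate and makes $O(Q\log(1/\varepsilon))$ contacts. Every reply has $O(d\lambda)$ bits, and every message has at most $db+O(d\lambda)$ bits. The download is

$$O\big(Qd\,[\,b^2+\lambda\log(1/\varepsilon)\,]\big).$$

*Proof sketch.* Each stage multiplies a bound on the expected suboptimality by $\rho$. While the reference fits in memory, a query costs $O(d\lambda)$ bits. The remaining $O(Q(b+\lambda))$ contacts must also carry the digits that clients cannot store. See Appendix A. ∎

### B. Lower bound

Let $U$ be any integer that is at least the protocol's worst-case upload and at least $N\kappa d\log(1/\varepsilon)$. Let $C$ denote a sufficiently large absolute constant.

**Assumption 2.** $d\ge CN^5\kappa^4\log U$.

For fixed $N$ and $\kappa$, this allows an upload of $2^{\Omega(d)}$ bits.

**Theorem 2.** Under Assumption 2, consider any $\varepsilon$-accurate protocol with $m$ bits of client state and any integer $\ell\ge0$. On some instance, with probability at least $1/2$, the server sends at least

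$$\frac Q{24}\left(\log\frac1\varepsilon-\frac{\ell+m}{d}-6\log(N\kappa)\right) \tag{3}$$

messages of length at least $\ell$.

*Proof sketch.* The minimizer lies near a weighted average of two random points, and each client knows only one of them. A client therefore sees at least $2^{\ell+m+d}$ possible locations. We plant an independent pointer-chasing problem at each location, all within one smooth, strongly convex loss. Even the complete list of a client's answers to messages shorter than $\ell$ says almost nothing about the relevant problem. Each longer message advances at most one pointer. See Appendix B. ∎

**Corollary 3.** Consider protocols whose upload is at most $U$, where $U$ satisfies Assumption 2 and is large enough to admit Algorithm 1.

1. The smallest achievable maximum message length is $db\pm O(d\lambda)$.
2. If $b^2\ge C\lambda\log(1/\varepsilon)$, the smallest achievable download is $\Theta(Qdb^2)$, both in the worst case and in expectation.

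In particular, for stateless clients and $\log(1/\varepsilon)\ge C\lambda$, the optimal download is $\Theta(Qd\log^2(1/\varepsilon))$.

*Proof.* Theorem 1 gives the upper bounds. Expression (3) is positive for every $\ell<d(b-6\log(N\kappa))$, which gives the first lower bound. Taking $\ell=\lceil db/2\rceil$ gives the second. ∎

The need for long messages persists for smoother losses and in much lower dimension.

**Theorem 4.** For every integer $\nu\ge2$ there is a constant $C_\nu$ with the following property. Suppose that $d\ge C\log U$, and that a protocol is $\varepsilon$-accurate on the instances in which every $f_i$ has a $1$-Lipschitz $\nu$-th derivative. Then on some instance it sends a message of at least

$$\frac d\nu\log\frac1\varepsilon-m-C_\nu d$$

bits.

*Proof sketch.* Replace each planted problem by a small bump with a random sign. See Appendix C. ∎

### C. Discussion of the results

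By Theorem 2, stateless clients that receive at most $\beta$ bits per parameter cannot be guaranteed an error below $2^{-\beta}/\mathrm{poly}(N\kappa)$. Within the upload budget, neither extra rounds nor dithering removes this floor.

State reduces the total by more than a constant factor only when it holds almost the whole model. For example, storing half of the digits leaves the order of the download unchanged. Storing all of them replaces one factor of $\log(1/\varepsilon)$ by $\lambda$. On the uplink, Algorithm 1 obtains this saving with no state.

Broadcasting does not remove the extra logarithm. Let $N$ be even and $m=0$, and charge once for a message that all clients hear and answer. Giving one loss to half of the clients and a second loss to the rest yields a two-client protocol with two contacts per broadcast. In the regime of Corollary 3, it needs $\Omega(\sqrt\kappa\,d\log^2(1/\varepsilon))$ bits.

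The results have three limitations. We have not optimized the dimension requirement in Assumption 2. The bounds on total download do not match when $b^2\ll\lambda\log(1/\varepsilon)$. Finally, the hard losses have exponentially long descriptions and no uniform bound on third derivatives, so we do not claim the $\log^2$ law for narrower classes such as quadratics.

## V. Conclusion

For smooth, strongly convex problems in high dimension and at high accuracy, sending stateless clients the full-precision model is optimal up to a constant factor. Some client memory is therefore necessary for the savings of downlink compression, and each stored bit saves one bit in the longest message, up to lower-order terms.

## Appendix: Proofs

### A. Proof of Theorem 1

Let $F(x)=f(x)-f(x^\star)$, so that $\|x-x^\star\|^2\le2F(x)$. All iterates of stage $j$ lie in $K_j$, whether or not decoding succeeds.

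**Lemma 1.** If $x^\star\in K_j$, then conditionally on the earlier stages,

$$\mathbb EF(x_{j+1})\le\frac\rho2\big(F(x_j)+V_j\big).$$

*Proof.* Write $R=R_j$ and $\delta=\delta_j$. Each $\hat g_i(y)$ is within $(\kappa+1)\delta$ of $\nabla f_i(y)$. Since $K_j$ has diameter at most $2R$ and contains $x^\star$, every vector to be decoded has norm at most $6N\kappa R<p\delta/3$. Decoding is therefore correct, and $\|v-v_0\|\le6\kappa\delta$, where

$$v_0=\nabla f_i(y)-\nabla f_i(w)+\nabla f(w).$$

We have $\mathbb Ev_0=\nabla f(y)$. Smoothness and convexity of each $f_i$ give

$$\mathbb E\|v_0-\nabla f(y)\|^2\le2\kappa\big(f(w)-f(y)-\langle\nabla f(y),w-y\rangle\big). \tag{4}$$

Let $z^+$ be the updated $z$, so that $y^+-y=\theta(z^+-z)$. By smoothness,

$$\begin{aligned}f(y^+)\le{}& f(y)+\theta\langle\nabla f(y)-v_0,z^+-z\rangle+\theta\langle v_0,z^+-x^\star\rangle\\&+\theta\langle v_0,x^\star-z\rangle+\tfrac{\kappa\theta^2}2\|z^+-z\|^2 .\end{aligned}$$

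Young's inequality and the optimality condition for the projection give

$$\theta\langle\nabla f(y)-v_0,z^+-z\rangle\le\frac{1-\theta}{2\kappa}\|v_0-\nabla f(y)\|^2+\frac{\kappa\theta^2}{2(1-\theta)}\|z^+-z\|^2,$$

$$\langle v_0,z^+-x^\star\rangle\le\frac{\|z-x^\star\|^2-\|z^+-x^\star\|^2-\|z^+-z\|^2}{2\eta}+12\kappa\delta R .$$

Since $\theta/(2\eta)=\kappa\theta^2/(1-\theta)$, the total coefficient of $\|z^+-z\|^2$ is nonpositive. Take expectations and use (4), the identity $(1-\theta)(w-y)=\theta(y-z)$, and the inequality $f(y)+\langle\nabla f(y),x^\star-y\rangle\le f(x^\star)$. This yields

$$\mathbb EF(y^+)\le(1-\theta)F(w)+\frac\theta{2\eta}\big(\|z-x^\star\|^2-\mathbb E\|z^+-x^\star\|^2\big)+12\theta\kappa\delta R .$$

Average over the $N$ inner steps, sum over $s$, and use convexity:

$$\mathbb EF(x_{j+1})\le\frac1S\left(\frac{1-\theta}\theta+\frac1{\eta N}\right)F(x_j)+12\kappa\delta R .$$

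Both terms in parentheses equal $\xi$, and $12\kappa\delta R=\rho V_j/2$. ∎

*Accuracy.* Let $E_j$ be the event that $x^\star\in K_t$ for all $t<j$. Since $F(0)\le V_0$, Lemma 1 gives $\mathbb E[F(x_j)\mathbf 1_{E_j}]\le V_j$ by induction. Markov's inequality gives

$$\Pr(E_j\setminus E_{j+1})\le\frac{2V_j}{R_j^2}=\frac1{6J},\qquad \Pr\big(E_J,\ \|x_J-x^\star\|>\varepsilon\big)\le\frac16 .$$

The failure probability is therefore at most $1/3$.

*Contacts.* A stage makes at most $4NS$ contacts. If $\xi\ge1/16$, then $NS=O(\sqrt{N\kappa})=O(Q)$. Otherwise $S=1$ and $1/\rho=\sqrt{N/(32\kappa)}>4$. In both cases,

$$NS=O\big(Q\log(1/\rho)\big). \tag{5}$$

Also $1/\rho\le4+\sqrt N$, so $J=O(\log(1/\varepsilon)/\log(1/\rho))$. This bounds the number of contacts. It also shows that $\log(R_j/\delta_j)$, $\log p$ and $\log R_0$ are $O(\lambda)$, which bounds the replies.

*Messages.* We have $\|c_j\|\le1+R_j$, so by (2) the reference fits in memory for $1\le j\le j_0$. Since $\|c_j-c_{j-1}\|\le3R_{j-1}$, updating it costs $O(d\lambda)$ bits.

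Put $j'=\min\{j,j_0\}$. The radii shrink by a factor of at least $2$ per stage, so a rounded query in stage $j$ is within $4R_{j'}$ of $c_{j'}$. By (2), it costs

$$d\log(R_{j'}/R_j)+O(d\lambda)$$

bits. This is $O(d\lambda)$ for $j\le j_0$.

If $j_0<J-1$, maximality of $j_0$ gives $2^{m/d}R_{j_0+1}<4R_0+3$. Minimality of $J$ gives $R_{J-1}>\varepsilon$. Hence $\log(R_{j_0}/R_{J-1})\le b+O(\lambda)$. Each message after stage $j_0$ thus has at most $db+O(d\lambda)$ bits, and by (5) there are $O(Q(b+\lambda))$ such messages. Summing and using $\lambda=O(\log(1/\varepsilon))$ completes the proof. ∎

### B. Proof of Theorem 2

We may assume that (3) is positive, so that $m\le U$. We use the following result of Taylor, Hendrickx and Glineur [16].

**Interpolation theorem.** Given finitely many triples $(x,g,\psi)$, there is a convex $\beta$-smooth function on $\mathbb R^d$ with value $\psi$ and gradient $g$ at each $x$ if and only if every ordered pair of triples satisfies

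$$\psi-\psi'-\langle g',x-x'\rangle\ge\frac{\|g-g'\|^2}{2\beta}. \tag{6}$$

#### 1) Parameters

Set

$$n=\lfloor N/2\rfloor,\quad L=\kappa-3,\quad B=2N\kappa,\quad M=U^{10},\quad q=\big(1+4\sqrt{N/\kappa}\big)^{-2},$$

$$\sigma=\tfrac14\,2^{-(\ell+m)/d},\qquad r=\frac{\sigma}{36B}.$$

Since $q^{-1/2}-q^{1/2}\ge4\sqrt{N/\kappa}$ and $L\ge\kappa/4$,

$$4Nq\le L(1-q)^2. \tag{7}$$

We also have $1/(1-q)\le\sqrt\kappa$, $\ 1/q\le9N$, and $\log(1/q)\le8\log(1+\sqrt{N/\kappa})$.

Let $T$ be the largest integer with $rq^T>2\varepsilon$. Then

$$T\log\frac1q\ge\log\frac1\varepsilon-\frac{\ell+m}d-\log(5184N^2\kappa).$$

As $5184N^2\kappa\le(N\kappa)^6$ and $n\ge N/3$, the product $nT$ is at least (3). Moreover $T\le\sqrt\kappa\log(1/\varepsilon)$, so $nT\le U$. It suffices to force $nT$ messages of length at least $\ell$.

#### 2) One chain

Pair client $2j-1$ with client $2j$ for $j\le n$. Assign the pairs mutually orthogonal subspaces of dimension $\lfloor d/n\rfloor$.

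In each subspace choose unit vectors $v_{t,a}$, for $t\in[T]$ and $a\in[M]$, with pairwise inner products at most $\omega=1/(14B^2)$ in absolute value. By Hoeffding's inequality and a union bound, normalized random sign vectors have this property with positive probability once the dimension exceeds $4\omega^{-2}\ln(TM)$. Assumption 2 ensures this.

A chain consists of tables $\pi_1,\dots,\pi_T:[M]\to[M]$. The first client of the pair owns the odd tables and the second owns the even ones. With $a_0=1$, a path $a\in[M]^T$ is *consistent* with a client if $a_t=\pi_t(a_{t-1})$ for every table that it owns. Exactly one path, the *true path*, is consistent with both clients.

Let $\varphi_t=2N\sum_{s=t}^Tq^s$ and $\varphi_{T+1}=0$. By (7),

$$\varphi_t\le\tfrac L2\,(q^{t-1}-q^t). \tag{8}$$

For a given client, put $\gamma_t=-\varphi_t$ if it owns table $t$, and $\gamma_t=\varphi_{t+1}$ otherwise. Writing $v_t=v_{t,a_t}$, define

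$$y(a)=\sum_tq^tv_t,\qquad h(a)=\sum_t\gamma_tv_t,\qquad H(a)=\sum_{s<t}\gamma_sq^t\langle v_s,v_t\rangle .$$

The two clients' coefficients at index $t$ sum to $-2Nq^t$. Thus

$$\text{their vectors }h(a)\text{ sum to }-2N\,y(a). \tag{9}$$

For every $\tau$, both $\sum_{t\ge\tau}q^t$ and $\sum_{t\ge\tau}|\gamma_t|$ are at most $Bq^\tau$. In particular $\|h\|\le B$ and $|H|\le B^2$. Also $\|y\|\le\sqrt\kappa$.

**Lemma 2.** For distinct paths $a,a'$, write $\Delta y=y(a)-y(a')$, and define $\Delta h$ and $\Delta H$ in the same way. Then $\|\Delta y\|\ge q^T$. If both paths are consistent with the client, then

$$\Delta H-\langle h(a'),\Delta y\rangle+\frac{\|\Delta y\|^2}4\ge\frac{\|\Delta h\|^2}{2L}. \tag{10}$$

*Proof.* Let $D=\{t:a_t\ne a'_t\}$ and $\tau=\min D$. The terms of $\Delta H$ with $s<\tau$ sum to $\langle\sum_{s<\tau}\gamma_sv_s,\Delta y\rangle$. They cancel the corresponding terms of $\langle h(a'),\Delta y\rangle$, so

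$$\Delta H-\langle h(a'),\Delta y\rangle=\sum_{\tau\le s<t}\gamma_sq^t\big(\langle v_s,v_t\rangle-\langle v'_s,v'_t\rangle\big)-\sum_{s,t\ge\tau}\gamma_sq^t\langle v'_s,v_t-v'_t\rangle .$$

Hence each of the following holds with additive error at most $4\omega B^2q^{2\tau}$:

$$\Delta H-\langle h(a'),\Delta y\rangle\approx\sum_{t\in D}\gamma_tq^t,\qquad \|\Delta y\|^2\approx2\sum_{t\in D}q^{2t},\qquad \|\Delta h\|^2\approx2\sum_{t\in D}\gamma_t^2 .$$

The middle estimate gives $\|\Delta y\|\ge q^\tau\ge q^T$.

For consistent paths, we claim that $\sum_{t\in D}\gamma_tq^t\ge\sum_{t\in D}\gamma_t^2/L$. Group the indices as $\{t-1,t\}$, over the tables $t$ that the client owns. An index left over must be $T$, and then $\gamma_T=0$. Each group falls into one of three cases.

- If $t-1\notin D$, consistency gives $t\notin D$, and the group contributes nothing.
- If only $t-1\in D$, we need $\varphi_tq^{t-1}\ge\varphi_t^2/L$.
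- If both are in $D$, we need $\varphi_t(q^{t-1}-q^t)\ge2\varphi_t^2/L$.

Both inequalities follow from (8). Since $L\ge1$, the left side of (10) exceeds the right side by at least $q^{2\tau}(1/2-7\omega B^2)=0$. ∎

#### 3) Planting chains at every possible location

Let $Z$ be a maximal $\sigma$-separated subset of the ball of radius $1/2$. Then $|Z|\ge(2\sigma)^{-d}=2^{\ell+m+d}$.

Draw *keys* $z_1,z_2$ independently and uniformly from $Z$. Odd clients receive $z_1$ and even clients receive $z_2$. Let $\alpha_1\ge1/2$ and $\alpha_2\ge1/3$ be the fractions of odd and even clients, and put

$$c(z_1,z_2)=\alpha_1z_1+\alpha_2z_2 .$$

For every possible value of the key that it does not know, each paired client also receives a fresh, uniformly random set of its tables.

We now define $f_i$ from the data of client $i$. Choose a value of the unknown key and paths $a^1,\dots,a^n$, one for each pair. Require the path of the client's own pair to be consistent with its tables for that key. For every such choice, form the triple

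$$x=c(z_1,z_2)+r\sum_jy_j(a^j),\qquad g=x+rh,\qquad \psi=\tfrac12\|x\|^2+r^2H. \tag{11}$$

Here $h$ and $H$ are evaluated on the path of the client's own pair. An unpaired client uses $h=0$ and $H=0$. Note that $\|\sum_jy_j\|\le B$.

**Lemma 3.** The triples (11) satisfy (6) with $\beta=\kappa-1$.

*Proof.* Since $\kappa-1=2+L$, the Cauchy–Schwarz inequality gives

$$\frac{\|\Delta x+r\Delta h\|^2}{2(\kappa-1)}\le\frac{\|\Delta x\|^2}4+\frac{r^2\|\Delta h\|^2}{2L}.$$

It therefore suffices to show

$$\frac{\|\Delta x\|^2}4+r^2\Delta H-r\langle h',\Delta x\rangle\ge\frac{r^2\|\Delta h\|^2}{2L}.$$

For triples with the same keys, this follows from Lemma 2 and the orthogonality of the subspaces.

For different keys, $\|\Delta x\|\ge\sigma/3-2rB=10rB$. Write $\|\Delta x\|=srB$ with $s\ge10$. The left side is at least $(s^2/4-2-s)r^2B^2\ge13r^2B^2$. The right side is at most $2r^2B^2$. ∎

Fix an interpolant $\psi_i$ for each possible data set. If client $i$ holds the key $z$, let

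$$f_i(x)=\psi_i(x)+\tfrac12\|x\|^2-2\langle z,x\rangle .$$

This function is $1$-strongly convex and $\kappa$-smooth. Its gradient at a point (11) is $2(x-z)+rh$.

Call the tables indexed by the actual keys *relevant*. The point given by the actual keys and the true paths of the relevant tables appears in every client's list. By (9), the gradients sum to zero there, so this point is $x^\star$. Its norm is at most $1/2+rB\le1$, and Assumption 1 holds.

By Lemma 2, different tuples of paths give points at distance at least $rq^T>2\varepsilon$. **A successful output, together with the keys, therefore determines every true path.**

#### 4) Short messages reveal almost nothing

Fix the protocol's randomness. Call a contact *short* if its message has fewer than $\ell$ bits, and *long* otherwise.

Let $A_i$ list the reply and new state of client $i$ for every short message, every old state and every contact number up to $U$. Truncate the listed replies to $U$ bits, which changes no actual run. The entropy of $A_i$ is at most

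$$U2^{\ell+m}(U+1+m)\le3U^22^{\ell+m}.$$

Put $W=(z_1,z_2,A_1,\dots,A_N)$.

**Lemma 4.** Suppose that the odd losses are determined by $z_1$ and an i.i.d. family $(X_1^z)_{z\in Z}$, and the even losses by $z_2$ and an i.i.d. family $(X_2^z)_{z\in Z}$. Suppose also that the two keys and the two families are mutually independent. Then $X=(X_1^{z_2},X_2^{z_1})$ satisfies

$$I(W;X)\le3U^32^{-d}.$$

*Proof.* The variable $X$ is independent of the keys, and the two sides are independent given the keys. So $I(W;X)$ is the sum of $I(A_{\rm odd};X_1^{z_2}\mid z_1,z_2)$ and its even counterpart. Since $z_2$ is independent of the odd data, and the $X_1^z$ are independent,

$$I(A_{\rm odd};X_1^{z_2}\mid z_1,z_2)=\frac1{|Z|}\sum_zI(A_{\rm odd};X_1^z\mid z_1)\le\frac{I\big(A_{\rm odd};(X_1^z)_z\mid z_1\big)}{|Z|}.$$

The numerator is at most the entropy of $A_{\rm odd}$. Add the even term and use $N\le U$. ∎

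We apply the lemma with $X$ equal to the collection of all relevant tables.

#### 5) A long message advances at most one pointer

We reveal the true paths gradually. The *frontier* of a pair is its first unrevealed symbol $a_t$. After each long contact, we reveal the frontier of the contacted client's pair if that client owns the corresponding table.

Let $\mathcal H_k$ consist of $W$ and the replies, new states and revealed symbols of the first $k$ long contacts. If the protocol stops earlier, the history stays constant. We consider $k\le K=nT-1$. The histories have three properties.

- Short contacts can be replayed from $W$. So $\mathcal H_k$ determines the run up to the reply in the next long contact, or up to the output if there is no such contact.
- Given the keys, each item added to the history is a function of one client's data and the earlier history. So the clients' data are independent given $\mathcal H_k$.
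- We have $I(\mathcal H_k;X)\le1+K(U+1+m+\log M)\le5U^2$.

Let $\mathcal D_k$ be the Kullback–Leibler divergence of the law of $X$ given $\mathcal H_k$ from the uniform law. Thus $\mathbb E\mathcal D_k=I(\mathcal H_k;X)$.

Let $e_j(k)$ be the total variation distance between the conditional law of the frontier of pair $j$ and the uniform law on $[M]$. Set $e_j(k)=0$ if that path is fully revealed. Pinsker's inequality and Lemma 4 give $\mathbb Ee_j(0)\le\sqrt{3U^32^{-d}}$.

By conditional independence, $e_j$ changes only when the owner of the frontier is contacted. Suppose that long contact $k+1$ reveals $a_t$ with $t<T$. The new frontier is $\pi_{t+1}(a_t)$. Its table belongs to the other client, whose conditional law has not changed. Hence $e_j(k+1)=u(a_t)$, where $u(a)$ is the distance from uniform of $\pi_{t+1}(a)$ given $\mathcal H_k$. Since $0\le u\le1$,

$$\mathbb E[e_j(k+1)\mid\mathcal H_k]\le e_j(k)+\frac1M\sum_au(a)\le e_j(k)+\sqrt{\mathcal D_k/M}.$$

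The last step uses Pinsker's inequality, concavity of the square root, and superadditivity of divergence from a product law. Each contact affects at most one pair, so

$$\mathbb E\sum_je_j(K)\le U\sqrt{3U^32^{-d}}+U\sqrt{5U^2/M}.$$

Suppose that the protocol stops after fewer than $nT$ long contacts. This event and the output are determined by $\mathcal H_K$, and some pair still has a frontier. A successful output identifies that frontier, which has conditional probability at most $1/M+\sum_je_j(K)$. By Assumption 2,

$$\Pr(\text{success with fewer than }nT\text{ long contacts})\le\frac1M+\mathbb E\sum_je_j(K)\le\frac16 .$$

Now average over the protocol's randomness. The protocol succeeds with probability at least $2/3$, so it makes at least $nT$ long contacts with probability at least $1/2$. The same then holds for some fixed instance. ∎

### C. Proof of Theorem 4

We may assume that $m\le d\log(1/\varepsilon)\le U$. Suppose that all messages are shorter than $\ell$. Take $\sigma$, $Z$ and the keys as above, and put $a=\sigma/6$.

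Let $\chi(x)=x_1\phi(\|x\|^2)$, where $\phi$ is smooth, equals $1$ on $[0,1/4]$ and vanishes on $[1,\infty)$. The operator norms of the derivatives of $\chi$ are bounded independently of $d$. Choose $\zeta\in(0,1]$, depending only on $\nu$, so that the derivatives of $\zeta\chi$ of orders $2$ and $\nu+1$ have norm at most $1$.

Draw independent uniform signs $(s_z)_{z\in Z}$. Give every even client the loss $\|x-z_2\|^2$, and give every odd client the loss

$$\|x-z_1\|^2+\zeta a^{\nu+1}\sum_{z\in Z}s_z\,\chi\!\left(\frac{x-c(z_1,z)}a\right).$$

The centers are at least $2a$ apart, so the bumps do not overlap. All Hessians lie between $I$ and $3I$, and the $\nu$-th derivatives are $1$-Lipschitz. The minimizer is

$$x^\star=c(z_1,z_2)-\tfrac12\alpha_1\zeta a^\nu s_{z_2}\,(1,0,\dots,0),$$

which lies in the unit ball.

If $\zeta a^\nu>4\varepsilon$, a successful output and the keys determine $s_{z_2}$. For fixed randomness, the output is a function of $W$. Lemma 4 and Pinsker's inequality then bound the success probability by $1/2+\sqrt{3U^32^{-d}}<2/3$, a contradiction.

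Hence $\zeta a^\nu\le4\varepsilon$. Substituting $a=2^{-(\ell+m)/d}/24$ and solving for $\ell$ proves the theorem. ∎
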